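\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\ve}[1]{\lVert #1\rVert}
\newcommand{\Mb}{\overline M}
\newcommand{\bx}{\mathbf x}
\newcommand{\poly}{\mathrm{poly}}

\title{A short proof of the robust guarantee\\ for learning an autoregressive filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Zhang gave a min-max algorithm that learns an autoregressive filter from sinusoidal inputs, with an error guarantee under worst-case input (in $\cH_\infty$ norm). We prove this guarantee in about two pages, for the same algorithm and with smaller logarithmic factors. The main observation is that each single-frequency regression is a projection which annihilates the steady-state response. The only probabilistic tools needed are then the singular values of a standard Gaussian matrix and a scalar Chernoff bound. The original statement needs some corrections, and we show by counterexamples that none can be dropped. In particular, its claimed gain from oversampling frequencies fails for the min-max algorithm. We show that ordinary least-squares on the same data attains the claimed rate in full.
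\end{abstract}

\section{Introduction}

A learned predictor is often run on inputs unlike those it was trained on, for instance when a controller chooses them. For linear systems this calls for an error bound in $\cH_\infty$ norm. Lee and Zhang~\cite{LZ} obtained such a bound for autoregressive filters, which predict from past outputs as well as past inputs. The outputs make the regressors random and dependent, and tracking this randomness through their algorithm takes a long computation. In this note we replace that computation by a geometric argument.

\subsection{Background}

The motivating example is the steady-state Kalman filter, which is autoregressive and so can be learned without identifying a hidden state. To learn a filter of length $r$, the algorithm of~\cite{LZ} uses a grid of $T=cr$ frequencies, with $\ell$ rollouts of length $T$ for each sinusoid. It fits the feedback coefficients on zero input, fits the input coefficients at each frequency separately, and reconciles these fits by a min-max program. For constant $c$, the resulting $\cH_\infty$ error is $\widetilde O(1/\sqrt{\ell T})$, with no extra factor $\sqrt r$.

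\subsection{Our results}

We give a short proof of this guarantee (Theorem~\ref{t:main}), contained in Section~\ref{s:proof}. It dispenses with four parts of the original argument:
\begin{enumerate}
\item the pseudoinverse calculation of how the first regression's error enters the later ones;
\item covariance concentration for the joint input-output regressors;
\item Azuma's inequality for vectors, and the truncations needed to apply it;
\item the reduction to infinite burn-in through Gershgorin's theorem and total variation.
\end{enumerate}
The logarithmic factors also improve, from powers $3/2$ and $2$ to the power $1/2$.

Read literally, \cite[Theorem 3.1]{LZ} is false. It omits some hypotheses, and its $\cH_\infty$ bound contains a factor $c^{-1/2}$ that its proof does not produce. Section~\ref{s:alg} lists the differences, and Appendix~\ref{a:counter} gives a counterexample for each. As a supplement, we recover the factor $c^{-1/2}$ by applying ordinary least-squares to the same rollouts (Theorem~\ref{t:ols}). The proof of the main theorem does not use the appendices.

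\subsection{Related work}

\paragraph{Worst-case guarantees.}
The closest work is~\cite{LZ}, and we know of no other proof of its theorem. We keep three of its ideas: concentrating across rollouts at a fixed time, using the true filter as a competitor in the min-max program, and clearing denominators before interpolating. We use none of its lemmas. Passing from a grid to the circle by Bernstein's inequality is standard; see~\cite{BTR}, and~\cite{TBPR} for $\cH_\infty$ estimation of finite impulse responses. Later work includes $\cH_2$ rates governed by the system order~\cite{Lee} and $\cH_\infty$ bounds for the empirical transfer function estimate~\cite{TASL}. These concern other estimators.

\paragraph{Least-squares.}
The asymptotics of least-squares for autoregressive models are classical~\cite{LW}, and~\cite{Tut} surveys the finite-sample theory. Our Chernoff bound comes from the usual exponential martingale~\cite{PLS}. The proof of Theorem~\ref{t:ols} splits the error into a martingale and a second-order remainder. Zhou and Tu~\cite{ZT} use a decomposition of this kind to obtain sharp Frobenius and operator norm bounds for fully observed systems.

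\section{Problem setting and preliminaries}

We recall the model, and then express the prediction error through two norms.

\subsection{Problem statement}

Filters are real sequences on $\{0,1,\ldots\}$. A filter has length $r$ if it vanishes at lags $\ge r$, and we then view it as a vector in $\R^r$. The system starts from rest and obeys
\begin{equation}\label{e:model}
y(t+1)=g^**x(t)+h^**y(t)+\eta(t+1),\qquad \eta(t)\sim\mathcal N(0,\sigma^2)\text{ i.i.d.},\quad \sigma>0.
\end{equation}
The learner chooses inputs $x$, observes independent rollouts, and returns an estimate $\theta=(g,h)$ of $\theta^*=(g^*,h^*)$. Write $\Delta=(u,v)=\theta-\theta^*$. The prediction error on a fresh rollout is
\[
y_{\rm err}(t+1)=u*x(t)+v*y(t).
\]

\subsection{Preliminaries on control theory}

Capital letters denote transfer functions, as in $G(z)=\sum_k g(k)z^{-k}$. Their norms $\ve{\cdot}_\infty$ and $\ve{\cdot}_2$ are taken on the unit circle with normalized measure. For sequences, $\ve{\cdot}$ is the Euclidean norm and $g_{\ge L}$ is the restriction of $g$ to lags $\ge L$.

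Assume $\ve{H^*}_\infty<1$, and put $A=1-z^{-1}H^*$ and $F=1/A$. (In~\cite{LZ}, $F$ is called $H^*_{\rm unr}$.) Solving~\eqref{e:model} gives $y(t)=f*g^**x(t-1)+f*\eta(t)$. Define
\[
D_\Delta=U+z^{-1}VFG^*,\qquad P_\Delta=AD_\Delta=AU+z^{-1}VG^*,\qquad \ve v_f=\ve{v*f}.
\]
Since $\ve A_\infty\le2$, we have $\ve v\le2\ve v_f$. If $g^*,h^*,u,v$ have length $r$, then $P_\Delta$ is a polynomial in $z^{-1}$ of degree less than $2r$.

We say that $\theta$ has \emph{accuracy} $(\varepsilon_1,\varepsilon_2)$ if $\ve{D_\Delta}_\infty\le\varepsilon_1$ and $\sigma\ve v_f\le\varepsilon_2$. Now $y_{\rm err}(t+1)=d_\Delta*x(t)+v*f*\eta(t)$, and the last term is centered with variance at most $\sigma^2\ve v_f^2$. So by Parseval's identity, accuracy $(\varepsilon_1,\varepsilon_2)$ implies
\begin{equation}\label{e:goal}
\E\sum_{t=1}^{T'}|y_{\rm err}(t)|^2\le\varepsilon_1^2\ve x^2+\varepsilon_2^2T'
\qquad\text{for every input $x$ and horizon $T'$.}
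\end{equation}

\section{Algorithm and main theorem}\label{s:alg}

Algorithm~\ref{a:main} is the algorithm of~\cite{LZ}, written with stacked matrices. The index $j$ runs over the integers in $[0,T/2]$, and $x(t-1:t-r)$ stands for $(x(t-1),\ldots,x(t-r))$.

\begin{algorithm}[h]
\caption{The min-max algorithm of Lee and Zhang}\label{a:main}
\begin{algorithmic}[1]
\STATE INPUT: integers $L,\ell,r$ and $T=cr$.
\STATE Run rollouts up to time $T$, with $x(t)=0$ for $t<-L$ and $y(t)=\eta(t)=0$ for $t\le-L$. Batch $\bullet$ has $\ell T$ rollouts with zero input. Batch $j$ has $\ell$ rollouts with input $\cos(2\pi jt/T)$ and $\ell$ with input $\sin(2\pi jt/T)$.
\STATE For each batch $\alpha$, let $M_\alpha$ have a row $(x(t-1:t-r),\,y(t-1:t-r))$ for each rollout and each $1\le t\le T$. Let $y_\alpha$ list the corresponding outputs $y(t)$.
\STATE Let $h_{LS}$ minimize $\ve{M_\bullet(0,h)-y_\bullet}$ over $h\in\R^r$.
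\STATE For each $j$, let $\theta_j$ minimize $\ve{M_j\theta-y_j}$ over $\theta=(g,h_{LS})$ with $g\in\R^r$.
\STATE Return any minimizer $\hat\theta$, over $\theta=(g,h)\in\R^{2r}$, of
\[
J(\theta)=\max\Big\{r^{-1/2}\ve{M_\bullet(0,h-h_{LS})},\ \max_j\ve{M_j(\theta-\theta_j)}\Big\}.
\]
\end{algorithmic}
\end{algorithm}

Fix $\delta\in(0,1)$ and put $\lambda=\ln(2T^2/\delta)$. Our standing assumptions are that $g^*,h^*$ have length $r$ and
\begin{equation}\label{e:assume}
\ve{H^*}_\infty<1,\qquad c\ge8\pi,\qquad \ell\ge288\Big(r+\ln\frac1\delta\Big),\qquad \ve{f_{\ge L}}_1\le\frac1{4T}.
\end{equation}
The letter $C$ denotes a universal constant.

\begin{thm}[Learning an autoregressive model]\label{t:main}
Suppose also that $L\ge r\ge2$, and let $\tau=\sqrt r\,\ve{(f*g^*)_{>L-r}}_1$. With probability at least $1-\delta$, the output of Algorithm~\ref{a:main} has accuracy
\[
\varepsilon_1=C(\sigma+\tau)\ve F_\infty\sqrt{\frac{\lambda}{\ell T}},\qquad
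\varepsilon_2=C(\sigma+\tau)\sqrt{\frac{\lambda}{c\ell T}},
\]
and hence satisfies~\eqref{e:goal}.
\end{thm}

\paragraph{Comparison with the original statement.}
Let $\Lambda=\ln(c\ell rT/\delta)\ge\lambda$. Theorem 3.1 of~\cite{LZ} asserts~\eqref{e:goal} for $T'=T$ with
\begin{equation}\label{e:LZ}
\varepsilon_1=\frac{C\Lambda^{3/2}}{\sqrt{c\ell T}}(1+\ve{H^*}_\infty)\ve F_\infty,\qquad
\varepsilon_2=\frac{C\Lambda^2}{\sqrt{c\ell T}}.
\end{equation}
It assumes $\ve{G^*}_\infty<\infty$, the first three conditions in~\eqref{e:assume} (with an unspecified constant for $288$), and
\[
L\ge L_0:=\max\Big\{R_F\Big(\frac{\delta}{4KT\sqrt{c\ell r}}\Big),\ R_{FG^*}\Big(\frac{\delta}{4K\sqrt{c\ell rT}}\Big)\Big\}.
\]
Here $K=(1+\sum_{t\le T-2}|h^*(t)|)^2$ and
$R_\Phi(\varepsilon)=\lceil\inf_\gamma\frac1{1-\gamma}\ln\frac{\ve{\Phi(\gamma z)}_\infty}{\varepsilon(1-\gamma)}\rceil$,
where $\gamma<1$ ranges over radii in the region of convergence of $\Phi$. Summing Cauchy's estimate $|\phi(k)|\le\gamma^k\ve{\Phi(\gamma z)}_\infty$ shows that $\ve{\phi_{\ge L}}_1\le\varepsilon$ for $L\ge R_\Phi(\varepsilon)$, as in~\cite{TBPR}. So $L\ge L_0$ gives the last condition in~\eqref{e:assume}, and $L\ge L_0+r$ gives $L\ge r$ and $\tau\le1$.

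Theorem~\ref{t:main} therefore implies the original statement with the following amendments. Appendix~\ref{a:counter} shows that the statement is false if any one of them is dropped.
\begin{enumerate}
\item[(a)] The true filters have length $r$. The original proof uses this throughout.
\item[(b)] The noise level is $\sigma\le1$. For larger $\sigma$, the bounds are multiplied by $\sigma$.
\item[(c)] The length is $r\ge2$.
\item[(d)] The burn-in is completed before the earliest sample that the algorithm reads: $L\ge L_0+r$.
\item[(e)] For large $c$, the factor $c^{-1/2}$ is removed from $\varepsilon_1$. It is also absent from the bound derived in~\cite[Section 5.3]{LZ}. For $c=O(\Lambda^2)$, which includes constant $c$, Theorem~\ref{t:main} gives~\eqref{e:LZ} as written.
\end{enumerate}

Amendments (c)--(e) are needed only because of the choice of estimator. The next result gives~\eqref{e:LZ} under (a) and (b) alone, which~\cite{LZ} did not expect of least-squares.

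\begin{thm}[Ordinary least-squares]\label{t:ols}
Under the standing assumptions, with probability at least $1-\delta$, the minimizer of $\sum_\alpha\ve{M_\alpha\theta-y_\alpha}^2$ has accuracy $(\ve F_\infty\varepsilon,\varepsilon)$, where $\varepsilon=C\sigma\sqrt{\lambda/(c\ell T)}$.
\end{thm}

Finally, (a) can be exchanged for a lower bound on $r$. This is the case relevant to the Kalman filter.

\begin{cor}[Filters of infinite length]\label{c:long}
Let $g^*,h^*$ decay geometrically, and assume the first three conditions in~\eqref{e:assume}. There is $C_*=C_*(g^*,h^*,\sigma)$ such that if $L\ge2r$ and $r\ge C_*\ln(\ell TL/\delta)$, then the conclusion of each theorem holds with probability at least $1-2\delta$, with $\tau$ replaced by $0$.
\end{cor}

These two supplements are proved in Appendices~\ref{a:ols} and~\ref{a:long}.

\section{Proof sketch}

\paragraph{Step 1 (Concentration):}
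The noise part of the regressors has the same law for every input. At a fixed time it is a linear image of a standard Gaussian matrix. Hence the noise part of each batch $j$ is dominated by the zero-input term of $J$.

\paragraph{Step 2 (Generalization):}
Fitting $g$ at one frequency projects onto the sinusoids of that frequency. The steady-state effect of the error in $h_{LS}$ is such a sinusoid, so it cancels, however large it is. This makes $J(\theta^*)$ small. The triangle inequality then bounds the mean error of $\hat\theta$ on each batch.

\paragraph{Step 3 (Interpolation):}
The mean errors control the polynomial $P_\Delta$ on the grid, and Bernstein's inequality controls it elsewhere. The transient is a small multiple of the norm of $P_\Delta$ itself, so it is absorbed.

\section{Proof}\label{s:proof}

Let $\Mb_\alpha=\E M_\alpha$, so that $\Mb_\bullet=0$. For every batch $\alpha$ and every $\Delta=(u,v)\in\R^{2r}$,
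\[
y_\alpha=M_\alpha\theta^*+\eta_\alpha,\qquad M_\alpha\Delta=\Mb_\alpha\Delta+Z_\alpha v,
\]
where $\eta_\alpha$ lists the noises $\eta(t)$ and $Z_\alpha$ has rows $(f*\eta)(t-1:t-r)$.

In batch $j$, pair the cosine and sine rollouts as real and imaginary parts. Vectors indexed by the rows then lie in $\C^{\ell T}$, which we treat as a \emph{real} Euclidean space, and the input is $\omega_j^t$ with $\omega_j=e^{2\pi ij/T}$. Let $\bx_j\in\C^{\ell T}$ have entries $\omega_j^{t-1}$. The entries of $\Mb_j\Delta$ at time $t$ equal $\sum_{k<t+L}d_\Delta(k)\omega_j^{t-1-k}$, so
\begin{equation}\label{e:mean}
\big|\big(\Mb_j\Delta-D_\Delta(\omega_j)\bx_j\big)_t\big|\le\ve{(d_\Delta)_{\ge t+L}}_1.
\end{equation}
Let $\Pi_\bullet$ be the orthogonal projection onto the range of $Z_\bullet$, and $\Pi_j$ the one onto $S_j=\{M_j(u,0):u\in\R^r\}$. When $L\ge r$ we have $M_j(u,0)=U(\omega_j)\bx_j$, so $S_j$ is a deterministic subspace of the plane $\C\bx_j$.

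\subsection{Concentration}

Put $\rho=\sqrt r+\sqrt{2\lambda}$. Since $\lambda=\ln(2c^2)+2\ln r+\ln\frac1\delta\le\frac c3+r+\ln\frac1\delta$, we have
\[
\rho^2\le3(r+\lambda)\le2c\Big(r+\ln\frac1\delta\Big)\le\frac{c\ell}{144}.
\]
We use two standard facts. Each fails with probability at most $2e^{-\lambda}=\delta/T^2$.
\begin{enumerate}
\item[(G)] If $W$ is an $n\times r$ matrix of independent standard Gaussians and $n\ge r$, then its singular values lie in $[\sqrt n-\rho,\sqrt n+\rho]$. See \cite[Theorem II.13]{DS} or \cite[Corollary 5.35]{Ver}.
\item[(M)] Fix $b>0$. Let $w$ be indexed like a noise vector $\eta$, with its time-$t$ entries determined by the noise before time $t$. Then $\ve w\le b$ implies $|\langle w,\eta\rangle|\le\sigma b\sqrt{2\lambda}$.
\end{enumerate}
For (M), successive conditioning shows that $\exp(s\langle w,\eta\rangle-s^2\sigma^2\ve w^2/2)$ has mean $1$. Apply Markov's inequality with $s=\pm\sqrt{2\lambda}/(\sigma b)$.

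\begin{lem}\label{l:conc}
Under the standing assumptions and $L\ge r$, with probability at least $1-\delta$, for all $j$ and all $v\in\R^r$,
\begin{gather}
\ve{Z_jv}\le\sigma\sqrt{c\ell T}\,\ve v_f\le4r^{-1/2}\ve{Z_\bullet v},\label{e:dom}\\
\ve{\Pi_\bullet\eta_\bullet}\le12\sigma\sqrt{r\lambda},\qquad \ve{\Pi_j\eta_j}\le2\sigma\sqrt\lambda.\label{e:noise}
\end{gather}
\end{lem}

\begin{proof}
Let $\Gamma_t$ be the covariance of $(f*\eta)(t-1:t-r)$, so $v^\top\Gamma_tv=\sigma^2\ve{(v*f)_{<t+L-1}}^2$. At least half of the times satisfy $t\ge2r$. For these, the omitted part of $v*f$ has norm at most $\ve v\,\ve{f_{\ge L}}_1\le\frac12\ve v_f$. Hence
\begin{equation}\label{e:var}
\tfrac14\sigma^2T\ve v_f^2\le\sum_{t=1}^Tv^\top\Gamma_tv\le\sigma^2T\ve v_f^2.
\end{equation}
The time-$t$ rows of $Z_\alpha$ come from independent rollouts, so they are distributed as $W\Gamma_t^{1/2}$, with $n=\ell T$ for batch $\bullet$ and $n=2\ell$ for batch $j$. Apply (G) to every batch and time, square, and sum over $t$. With $N=\ell T^2=r\cdot c\ell T$, this gives
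\begin{equation}\label{e:sv}
\tfrac14\sigma\sqrt N\ve v_f\le\ve{Z_\bullet v}\le2\sigma\sqrt N\ve v_f,\qquad
\ve{Z_jv}\le(\sqrt{2\ell}+\rho)\,\sigma\sqrt T\ve v_f.
\end{equation}
As $\sqrt{2\ell}+\rho\le\sqrt{c\ell}$, we obtain~\eqref{e:dom}.

Fix a basis $v_1,\ldots,v_r$ that is orthonormal for $\ve\cdot_f$. By (M) and~\eqref{e:sv}, $|\langle Z_\bullet v_i,\eta_\bullet\rangle|\le3\sigma^2\sqrt{N\lambda}$ for each $i$. By Cauchy--Schwarz, for every $v$,
\[
\langle Z_\bullet v,\eta_\bullet\rangle\le3\sigma^2\sqrt{rN\lambda}\,\ve v_f\le12\sigma\sqrt{r\lambda}\,\ve{Z_\bullet v}.
\]
This is the first bound in~\eqref{e:noise}. For the second, apply (M) to an orthonormal basis of $S_j$, which has at most two elements. In all we used (G) and (M) at most $T(T/2+2)+r+T+2\le T^2$ times.
\end{proof}

The rest of the proof is deterministic, on the event of Lemma~\ref{l:conc}.

\subsection{Generalization}

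\begin{lem}\label{l:gen}
Let $B=50(\sigma+\tau)\sqrt\lambda$. The error $\Delta=(u,v)=\hat\theta-\theta^*$ satisfies
\[
\sigma\sqrt{c\ell T}\,\ve v_f\le8B,\qquad \max_j\ve{\Mb_j\Delta}\le10B.
\]
\end{lem}

\begin{proof}
Let $v_0=h_{LS}-h^*$. Then $Z_\bullet v_0=\Pi_\bullet\eta_\bullet$, so~\eqref{e:noise} and~\eqref{e:dom} give
\[
r^{-1/2}\ve{Z_\bullet v_0}\le12\sigma\sqrt\lambda,\qquad \sqrt{c\ell T}\,\ve{v_0}_f\le48\sqrt\lambda.
\]
As $g$ varies, $M_j((g,h_{LS})-\theta^*)$ runs over the affine space $S_j+M_j(0,v_0)$. Least-squares selects the point of this space nearest to $\eta_j$, so
\begin{equation}\label{e:proj}
M_j(\theta_j-\theta^*)=\Pi_j\eta_j+(I-\Pi_j)M_j(0,v_0).
\end{equation}
The steady-state part $D_{(0,v_0)}(\omega_j)\bx_j$ of $M_j(0,v_0)$ lies in $S_j$. Indeed, if $\omega_j\notin\R$, then $1$ and $\omega_j^{-1}$ span $\C$ over $\R$, so $S_j=\C\bx_j$ because $r\ge2$. If $\omega_j=\pm1$, then $D_{(0,v_0)}(\omega_j)$ is real.

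Thus $I-\Pi_j$ annihilates this part. What remains of $M_j(0,v_0)$ is $Z_jv_0$ plus a transient. By~\eqref{e:mean}, the entries of the transient have modulus at most $\ve{v_0}_1\ve{(f*g^*)_{>L-r}}_1\le2\tau\ve{v_0}_f$. Therefore
\[
\ve{M_j(\theta_j-\theta^*)}\le2\sigma\sqrt\lambda+\big(\sigma\sqrt{c\ell T}+2\tau\sqrt{\ell T}\big)\ve{v_0}_f\le B.
\]
We have shown that $J(\theta^*)\le B$, and so $J(\hat\theta)\le B$. By the triangle inequality, $r^{-1/2}\ve{Z_\bullet v}\le2B$ and $\ve{M_j\Delta}\le2B$. Now~\eqref{e:dom} gives $\ve{Z_jv}\le\sigma\sqrt{c\ell T}\ve v_f\le8B$, and $\ve{\Mb_j\Delta}\le\ve{M_j\Delta}+\ve{Z_jv}\le10B$.
\end{proof}

\subsection{Interpolation}

Bernstein's inequality \cite[Chapter X]{Zyg} states that a complex polynomial $q$ of degree at most $n$ satisfies $\ve{q'}_\infty\le n\ve q_\infty$ on the unit circle.

\begin{lem}\label{l:interp}
Under the standing assumptions, for every $\Delta\in\R^{2r}$ and every $j$,
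\[
|P_\Delta(\omega_j)|\le\frac{3\ve{\Mb_j\Delta}}{\sqrt{\ell T}}+\frac18\ve{P_\Delta}_2,\qquad
\ve{P_\Delta}_\infty\le\frac43\max_j|P_\Delta(\omega_j)|.
\]
\end{lem}

\begin{proof}
We have $d_\Delta=p_\Delta*f$, and $p_\Delta$ has length $2r$. For $t\ge2r$, the right side of~\eqref{e:mean} is therefore at most
\[
\ve{p_\Delta}_1\ve{f_{\ge L}}_1\le\frac{\sqrt{2r}}{4T}\ve{P_\Delta}_2\le\frac1{16}\ve{P_\Delta}_2.
\]
At least $\ell T/2$ entries of $\Mb_j\Delta$ have $t\ge2r$, so one of them has modulus at most $\sqrt{2/(\ell T)}\,\ve{\Mb_j\Delta}$. Applying~\eqref{e:mean} to that entry and using $|P_\Delta|\le2|D_\Delta|$ proves the first bound.

Since $P_\Delta$ has real coefficients, $\max_j|P_\Delta(\omega_j)|$ is its largest modulus over all $T$th roots of unity. Every point of the circle is within angle $\pi/T$ of such a root. By Bernstein's inequality, $P_\Delta$ changes over that angle by at most $\frac{2\pi r}{T}\ve{P_\Delta}_\infty\le\frac14\ve{P_\Delta}_\infty$. This proves the second bound.
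\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\Delta=\hat\theta-\theta^*$. Lemma~\ref{l:gen} gives $\sigma\ve v_f\le8B/\sqrt{c\ell T}$. With Lemma~\ref{l:interp}, it also gives $\ve{P_\Delta}_\infty\le40B/\sqrt{\ell T}+\frac16\ve{P_\Delta}_\infty$. Hence $\ve{D_\Delta}_\infty\le\ve F_\infty\ve{P_\Delta}_\infty\le48B\ve F_\infty/\sqrt{\ell T}$.
\end{proof}

\section{Conclusion and further directions}

The guarantee for the min-max algorithm rests on the projection identity~\eqref{e:proj} and the domination~\eqref{e:dom}. Like~\cite{LZ}, we use $\Omega(r^2)$ independent rollouts, and we do not address their question of whether one rollout suffices. Theorem~\ref{t:ols} suggests studying that question for ordinary least-squares. We also leave open whether the factor $\ve F_\infty$ is necessary for constant $c$. It enters our proof only in the last line.

\appendix

\section{Least-squares is adequate}\label{a:ols}

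\begin{proof}[Proof of Theorem~\ref{t:ols}]
Stack all batches into $M,\Mb,\eta$. Let $n\ge c\ell r$ be the total number of rollouts, and put $\Sigma=\E M^\top M$ and $N=\ell T^2$.

The root mean square of $P_\Delta$ over the $T$th roots of unity equals $\ve{P_\Delta}_2$, because its degree is less than $T$. So the first bound of Lemma~\ref{l:interp} gives $\frac78\ve{P_\Delta}_2\le3\sqrt{2/N}\,\ve{\Mb\Delta}$. We also have $\ve{\Mb\Delta}\le\ve{\Sigma^{1/2}\Delta}$ and $\ve{P_\Delta}_\infty\le\sqrt{2r}\ve{P_\Delta}_2$. Together with~\eqref{e:var}, whose proof did not use $L\ge r$, these yield
\begin{equation}\label{e:dual}
\ve{P_\Delta}_\infty\le\frac{8\ve{\Sigma^{1/2}\Delta}}{\sqrt{c\ell T}},\qquad
\sigma\ve v_f\le\frac{2\ve{\Sigma^{1/2}\Delta}}{\sqrt N}.
\end{equation}
In particular $\Sigma$ is invertible, since $v=0$ and $P_\Delta=0$ force $u=0$.

\paragraph{The sample covariance.}
Jointly in $\Delta$, the time-$t$ entries of $M\Delta$ are distributed as $a+Wb$. Here $W$ is an $n\times r$ standard Gaussian matrix, $b=\Gamma_t^{1/2}v$, and the mean $a$ lies in a fixed subspace of dimension $2r$. Let the columns of $O$ be an orthonormal basis of this subspace. Apply (G) to $W$ and to $O^\top W$, so that $\ve{O^\top W}\le\sqrt{2r}+\rho\le3\rho$. Then
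\[
\Big|\ve{a+Wb}^2-\ve a^2-n\ve b^2\Big|\le6\rho\ve a\ve b+3\rho\sqrt n\ve b^2\le\frac{6\rho}{\sqrt n}\big(\ve a^2+n\ve b^2\big).
\]
Sum over $t$ and use $6\rho/\sqrt n\le1/(2\sqrt r)$. For $Q=\Sigma^{-1/2}M^\top M\Sigma^{-1/2}$, we get $\ve{Q-I}\le1/(2\sqrt r)$, and hence $\ve{Q^{-1}-I}\le1/\sqrt r$.

\paragraph{The error.}
The least-squares error $\hat\Delta$ satisfies $\Sigma^{1/2}\hat\Delta=Q^{-1}s$, where $s=\Sigma^{-1/2}M^\top\eta$. For a fixed $w\in\R^{2r}$, applying (M) to $M\Sigma^{-1/2}w$ gives $|\langle w,s\rangle|\le\sigma\sqrt{3\lambda}\ve w$. Taking the $2r$ coordinate vectors gives $\ve s\le\sigma\sqrt{6r\lambda}$. So $\ve{\Sigma^{1/2}\hat\Delta}\le2\sigma\sqrt{6r\lambda}$, and~\eqref{e:dual} gives the required bound on $\sigma\ve v_f$.

By~\eqref{e:dual}, the real and imaginary parts of $P_\Delta(\omega_j)$ have the form $\langle w,\Sigma^{1/2}\Delta\rangle$ for deterministic vectors with $\ve w\le8/\sqrt{c\ell T}$. For each of these vectors,
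\[
|\langle w,Q^{-1}s\rangle|\le|\langle w,s\rangle|+r^{-1/2}\ve w\ve s\le5\sigma\sqrt\lambda\,\ve w.
\]
The second bound of Lemma~\ref{l:interp} now gives $\ve{P_{\hat\Delta}}_\infty\le C\sigma\sqrt{\lambda/(c\ell T)}$, and $D_{\hat\Delta}=FP_{\hat\Delta}$. We used (G) and (M) at most $3T+2r+2\le T^2$ times.
\end{proof}

\section{Filters of infinite length}\label{a:long}

\begin{proof}[Proof of Corollary~\ref{c:long}]
Primes refer to the system whose filters are truncated to length $r$. Call a quantity \emph{negligible} if it is $O(e^{-\kappa r})$, where $\kappa>0$ and the implied constant depend only on $(g^*,h^*,\sigma)$. By taking $C_*$ large, we can make such a quantity smaller than any fixed power of $\delta/(\ell TL)$.

Choose $\gamma<1$ so close to $1$ that $G^*$, $H^*$ and $F$ are analytic in a neighborhood of $|z|\ge\gamma$. On that set $G'-G^*$, $H'-H^*$ and $F'-F$ are uniformly negligible. Thus $\ve{H'}_\infty<1$ and $\ve{F'}_\infty\le2\ve F_\infty$. By Cauchy's estimate and $L\ge2r$, both $\ve{f'_{\ge L}}_1$ and $\tau'$ are negligible. So the two theorems apply to the truncated system, with $\tau'\le\sigma$.

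The one-step conditional means of the two systems differ by $g^*_{\ge r}*x+h^*_{\ge r}*y$. This has negligible mean square, since $|x|\le1$ and $\E y(t)^2$ is bounded. By the chain rule, the KL divergence between the two laws of the data is $O(\ell T(L+T))$ times a negligible quantity. Pinsker's inequality, $d_{TV}\le\sqrt{d_{KL}/2}$, makes their total variation distance at most $\delta$. So with probability at least $1-2\delta$, the estimate $(g,h)$ has the stated accuracy relative to the truncated system.

Finally, let $\hat A=1-z^{-1}H$. Then $D_\Delta=G-\hat AFG^*$ and $\ve v_f=\ve{1-\hat AF}_2$, and likewise with primes. Since $\ve{\hat A}_\infty\le2+2\sqrt r\ve{h-h'}_{f'}=O(\sqrt r)$, passing to the true system changes each accuracy parameter by a negligible amount. This is at most $\sigma/\sqrt{c\ell T}$, which is absorbed into $C$.
\end{proof}

\section{The amendments cannot be dropped}\label{a:counter}

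Each example below violates just one of (a)--(e), and refutes~\eqref{e:goal} with the parameters~\eqref{e:LZ}, $T'=T$ and $\delta=1/2$. Throughout, $h^*=0$, so $F=1$ and $\ve v_f=\ve v$. Unless stated otherwise, $\sigma=1$, $c=28$ and $L\ge\max\{L_0+r,2r\}$.

When $g^*$ has length $r$, the filter $d_\Delta$ has length $2r\le T$. Testing~\eqref{e:goal} on impulses of growing amplitude, and on $x=0$, shows that it implies
\begin{equation}\label{e:nec}
\ve{d_\Delta}\le\varepsilon_1,\qquad \sigma\ve v\le\varepsilon_2\sqrt T.
\end{equation}

\paragraph{Filter length (a).}
Let $r=2$ and $G^*=z^{-r}$, and test on the unit impulse. For every estimate of length $r$ we have $\E y_{\rm err}(r+1)=-1$. But the claimed bound tends to $0$ as $\ell\to\infty$.

\paragraph{The factor $c^{-1/2}$ (e).}
The obstruction is the one familiar from the Gaussian midrange: a min-max fit is governed by its most extreme observations. Let $r=2$, $g^*=0$ and $\ell=T\to\infty$. All claims below hold with probability tending to $1$.

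Apply Section~\ref{s:proof} with failure probability $1/T$. Both $h_{LS}$ and the output $h$ have norm $O(\sqrt{\ln T/T^3})$, and~\eqref{e:sv} gives $\ve{Z_jv}\le2T\ve v$. Write $\Pi_j\eta_j=\xi_j\bx_j/T$, noting that $\ve{\bx_j}=T$. By~\eqref{e:proj}, uniformly in $j$, $u\in\R^2$ and $v\in\{h_{LS},h\}$,
\[
\ve{M_j((u,v)-\theta_j)}=|TU(\omega_j)-\xi_j|+o(T^{-1/3}).
\]
Suppose the output satisfies $\ve g\le\varepsilon_1$, as~\eqref{e:nec} requires. Then $T\ve G_\infty=o(T^{-1/3})$, so
\[
J(\hat\theta)\ge\max_j|\xi_j|-o(T^{-1/3}).
\]

For $0<j<T/2$, the variables $|\xi_j|^2/2$ are independent standard exponentials, and the phases are uniform and independent of them. The remaining one or two $\xi_j$ are real standard Gaussians. The largest exponential is $(1+o(1))\ln T$, and its gap to the second largest is again a standard exponential. Put $s=T^{-1/4}$. It follows that some $|\xi_{j_0}|$ exceeds all the others by $2s$, and that $|\cos\arg\xi_{j_0}|\ge1/\ln T$.

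Take $u=(\pm s/T,0)$, with the sign of $\operatorname{Re}\xi_{j_0}$. Then
\[
J(u,h_{LS})\le\max_j|\xi_j|-\frac{s}{2\ln T}+o(T^{-1/3})<J(\hat\theta),
\]
a contradiction. So $\ve g>\varepsilon_1$.

\paragraph{Noise level (b).}
Fix a large $T$ in the last example, so that $g\ne0$ with probability above $3/4$. Replacing the noise level $1$ by $\sigma$ replaces the output $(g,h)$ by $(\sigma g,h)$. As $\sigma\to\infty$, \eqref{e:nec} fails for every $\varepsilon_1$ that does not depend on $\sigma$.

\paragraph{Length one (c) and short burn-in (d).}
Let $m\to\infty$, $\ell=m^2$, $\beta=e^{m/10}$ and $G^*=\beta z^{-(r-1)}$. For (c), take $r=1$. For (d), take $r=m$ and $L=2r-2$. The latter meets the original burn-in condition, because choosing $\gamma=1/2$ gives $L_0\le(2\ln2+\frac15)r+O(\ln m)<L$. Write $\poly$ for $m^{O(1)}$, and apply Lemma~\ref{l:conc} with failure probability $1/m$. Put
\[
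v_0=h_{LS},\qquad w_j=\Mb_j(0,v_0)/\beta,\qquad a=\max_j\ve{(I-\Pi_j)w_j},\qquad b=\max_j\ve{w_j}\le\poly.
\]

We first show that $a\ge1/\poly$. Take $j=T/4$, so $\omega_j=i$. In case (c), $w_j=-iv_0(0)\bx_j$ is orthogonal to $S_j=\R\bx_j$. In case (d), $w_j$ is an element of $S_j=\C\bx_j$ plus a vector whose entries have modulus $|v_0(r-1)|$ at $t=1$ and vanish elsewhere. In both cases $a\ge|v_0(r-1)|$.

Given the noise before time $T$, the variable $v_0(r-1)$ is Gaussian with standard deviation $\ve{Z_{\bullet,T}(Z_\bullet^\top Z_\bullet)^{-1}\mathbf e}$. Here $Z_{\bullet,T}$ consists of the time-$T$ rows and $\mathbf e$ is the last coordinate vector. The singular value bounds (G) depend only on that earlier noise, and they make this standard deviation at least $1/\poly$. So $a\ge1/\poly$ with probability tending to $1$.

The identity~\eqref{e:proj} holds for every $r$ and $L$. For $0\le s\le\frac12$, it gives
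\[
J(\theta^*+s(0,v_0))=\beta\max_j\ve{sw_j-(I-\Pi_j)w_j}+O(\poly).
\]
The maximum equals $a$ at $s=0$, and its square is at most $(1-2s)a^2+s^2b^2$. Choosing $s=a^2/(2b^2)$ shows that
\[
J(\hat\theta)\le J(\theta^*)-\frac{3\beta a^3}{8b^2}+\poly.
\]
On the other hand, \eqref{e:nec} would give $\ve{M_\alpha\Delta}\le\poly$ for every batch, and hence $J(\hat\theta)\ge J(\theta^*)-\poly$. Since $\beta$ grows exponentially in $m$, this is a contradiction.

\end{document}
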